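# Ranking Semantic Matches without Exact Counting: Approximate Penalties that Keep Their Logical Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Di Noia, Di Sciascio, and Donini rank the answers to a request by counting the requirements that each answer leaves open. Their penalty ignores syntax and rewards every relevant detail, but it is computed on an unfolded ontology, which may be exponentially large. We ask whether the penalty can be approximated while these properties are kept exactly.

We answer this question for $\mathcal{ALN}$ with a simple (acyclic) TBox as part of the input. The exact penalty is $\#{\cdot}\mathrm{coNP}$-complete. Nevertheless, there is an integer penalty within a factor $1+\varepsilon$ of it that is syntax independent, drops by at least one for each further requirement met, and is computable within the polynomial hierarchy. Its error on the *difference* between two answers is at most $\varepsilon$ times the number of requirements on which they differ, rounded up. Given a size bound and a shared random string, polynomially many subsumption tests yield, with high probability, all these guarantees except the last.

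Both constructions are general theorems on approximate counting, and they also apply to a conflict count for partial matches. Finally, we show that fixed weights in a bounded range on the requirements cannot achieve the same, unless the hierarchy collapses.

## 1. Introduction

A matchmaker receives an offer $D$ and must order the available counteroffers $C_1,C_2,\dots$. In the framework of Di Noia, Di Sciascio, and Donini (2007), these are Description Logic concepts over a TBox $\mathcal T$. A compatible counteroffer is penalized by the length of the hypothesis that would turn it into a full match. The penalty is justified by its logical behavior. Equivalent advertisements get the same score, irrelevant details leave the score alone, and relevant details improve it.

The penalty is computable in polynomial time when $\mathcal T$ is fixed. When $\mathcal T$ is part of the input, a short offer may stand for exponentially many requirements, and computing the penalty becomes a counting problem. The usual remedy is to approximate the count, but this puts the logical behavior at risk. Suppose that two suppliers each leave about $2^{100}$ requirements open, and that the second offers everything the first does plus one more requested feature. An error of one percent may hide the difference or reverse it. The estimate may even change when a supplier rephrases an advertisement.

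So it is natural to ask: *does a penalty that behaves like the count have to be as hard as the count?* One might expect so, since such a penalty must register a change of one in an exponentially large number. We show that it does not. Our contributions are:

- the complexity of the exact penalty, which is $\#{\cdot}\mathrm{coNP}$-complete in $\mathcal{ALN}$ and #P-complete in $\mathcal{FL}_0$ (Theorem 1);
- a deterministic $(1+\varepsilon)$-approximation, computable within the polynomial hierarchy, that keeps the logical properties and also approximates all differences of penalties (Theorems 2 and 3);
- a randomized $(1+\varepsilon)$-approximation that needs only polynomially many subsumption tests and, with high probability, keeps the logical properties on all inputs up to a given size (Theorems 4 and 5);
- a proof that every reweighting of the requirements within a constant factor remains #P-hard under randomized reductions (Theorem 6).

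Section 2 discusses earlier work, and Section 3 recalls the tools we use. Section 4 presents penalties as cardinalities and states what an approximation should preserve. The two constructions are in Sections 5 and 6, and weights are treated in Section 7. Section 8 concludes.

## 2. Related Work on Ranking and Counting

The penalties and their intended properties are due to Di Noia et al. (2007). Nebel (1990) related acyclic TBoxes to finite automata and proved subsumption coNP-hard. Our reductions build on his encoding. Küsters (1998) extended the automata view to $\mathcal{ALN}$. Baader, Fernández Gil, and Marantidis (2017) defined equivalence-invariant measures for comparing $\mathcal{FL}_0$ concepts under TBoxes, using automata that may be exponentially large.

Stockmeyer (1985) placed approximate counting in the polynomial hierarchy, whereas exact counting is hard for the whole hierarchy (Toda, 1991). Later work has studied the oracles and certificates that an estimate needs (Meel, Chakraborty, & Akshay, 2023; Hirsch & Volkovich, 2026), and axioms under which estimates agree approximately (Korten, Li, Oliveira, & Ren, 2026). In these results the error is proportional to the counts themselves, or to the size of the universe. Syntax independence alone is easy to add, by running the estimator on the first equivalent description. That step gives no control over two large sets that differ in a few elements.

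The closest precedents we know come from parallel algorithms. The consistent approximate prefix sums of Goldberg and Zwick (1995), following Goodrich, Matias, and Vishkin (1994), satisfy our conditions (S1) and (S2) below along one explicitly given chain. We obtain these conditions for all succinctly described sets at once. Rozhoň, Haeupler, Martinsson, Grunau, and Zuzic (2022) turn approximate distances in an explicit graph into *smooth* ones, whose differences are controlled. We borrow their term and the idea of correcting errors scale by scale. Their method uses successive rounds of shortest-path computations. Our graph of descriptions is infinite and we can afford only constantly many nested quantifiers, so we need a single minimization over short paths.

Section 5 also uses the infimum formula for Lipschitz functions of McShane (1934). Section 6 uses nested hash samples, as in Flajolet and Martin (1985), and the learning algorithm of Bshouty, Cleve, Gavaldà, Kannan, and Tamon (1996). To our knowledge, Theorems 2 and 4 are new even for counting the models of propositional formulas.

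## 3. Description Logics and Counting Basics

### 3.1 Concepts and TBoxes

We use the language of Di Noia et al. (2007). Concepts of $\mathcal{ALN}$ are built from names, $\top$, $\bot$, $\sqcap$, $\forall R.C$, $(\geq n\,R)$ with $n\ge1$, and $(\leq n\,R)$. A *simple* TBox is acyclic. It contains at most one definition or inclusion for each name, and disjoint groups of names that have no definition. The fragment $\mathcal{FL}_0$ omits $\bot$, number restrictions, and disjoint groups.

We write $C^*$ for the unfolding of $C$ by $\mathcal T$. Negated names arise only from unfolding disjoint groups. As usual, $C\sqsubseteq_{\mathcal T}D$ iff $C^*\sqsubseteq D^*$.

An *atom* is a name, a negated name, or a number restriction. The complement $\bar\alpha$ of an atom $\alpha$ is again an atom, and we set $\bar\bot=\top$. For a word $u=R_1\cdots R_n$ of roles, $\forall u.X$ abbreviates $\forall R_1.\cdots\forall R_n.X$.

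For an unfolded concept $E$, let $at(E,u)$ be the set of atoms, and possibly $\bot$, that occur in $E$ with role path $u$. The set $at(C^*,u)$ is computable in polynomial time: read $u$ from left to right, keeping the set of subconcepts of $C$ and $\mathcal T$ reached so far.

A *clash* is $\bot$, a pair $A,\neg A$, or a pair $(\geq n\,R),(\leq m\,R)$ with $m<n$. A word $v$ is *forced* in $E$ if, for every prefix $wR$ of $v$, the set $at(E,w)$ contains an at-least restriction on $R$. Finally, let $\langle u\rangle X=X$ when $u$ is empty, and let $\langle Ru\rangle X=(\geq1\,R)\sqcap\forall R.\langle u\rangle X$. The following facts are standard.

**Lemma 1** *Let $E$ be an unfolded concept.*

*(i) $E$ is unsatisfiable iff $at(E,v)$ contains a clash for some forced word $v$.*

*(ii) If $X$ is an atom or $\bot$, then $E\sqsubseteq\forall u.X$ iff $E\sqcap\langle u\rangle\bar X$ is unsatisfiable.*

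*Hence deciding $C^*\sqsubseteq\forall u.X$, given $C,\mathcal T,u,X$, is in NP.*

*Proof.* (i) If $v$ is forced, every instance of $E$ has a $v$-successor, which must satisfy $at(E,v)$. Conversely, suppose that no forced word has a clash. Build a finite tree in which a node with path $w$ satisfies exactly the names in $at(E,w)$ and has the fewest fillers that the at-least restrictions in $at(E,w)$ permit. Every path of the tree is forced, so every node satisfies its atoms, and the root satisfies $E$.

(ii) An instance of $E\sqcap\langle u\rangle\bar X$ refutes the subsumption. Conversely, take a tree-shaped counterexample with a $u$-path that ends outside $X$. Going up this path, at each $R$-edge replace all $R$-fillers of the parent by copies of the filler on the path. Each node with path $w$ still satisfies $at(E,w)$, and the root now satisfies $\langle u\rangle\bar X$.

The NP algorithm guesses a forced word with a clash. Such a word has polynomial length because $\mathcal T$ is acyclic. □

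### 3.2 Counting

The class $\#{\cdot}\mathrm{coNP}$ consists of the functions that count polynomially long strings satisfying a coNP predicate. It is unchanged if $\mathrm P^{\mathrm{NP}}$ predicates are allowed (see Hemaspaandra & Vollmer, 1995).

Let $\mathcal A$ be an oracle. Let $X$ be a set of polynomially long strings, specified by an input, with membership decidable in $\mathrm P^{\mathcal A}$. We use three known procedures, whose proofs relativize. Each runs in time polynomial in the input size and in the parameters $m$ and $l$.

- **(F1)** With a $\Sigma_2^{p,\mathcal A}$ oracle, one can deterministically compute an integer between $|X|$ and $(1+1/m)|X|$ (Stockmeyer, 1985).
- **(F2)** With an $\mathrm{NP}^{\mathcal A}$ oracle and random bits, one can do the same with error probability at most $2^{-l}$ (Stockmeyer, 1985; Jerrum, Valiant, & Vazirani, 1986).
- **(F3)** With an $\mathrm{NP}^{\mathcal A}$ oracle and random bits, one can sample from a nonempty $X$. The sampler fails with probability at most $2^{-l}$, and otherwise its output is uniform (Bellare, Goldreich, & Petrank, 2000).

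We also use a tail bound of Bellare and Rompel (1994).

- **(F4)** Let $\nu\ge4$ be even, and let $Y$ be a sum of $\nu$-wise independent variables in $[0,1]$, with mean $y$. Then $\Pr[|Y-y|\ge z]\le 8\big((\nu y+\nu^2)/z^2\big)^{\nu/2}$ for all $z>0$.

## 4. Penalties as Cardinalities

### 4.1 Open and Violated Requirements

Call a word $u$ *void* for $E$ if $E\sqsubseteq\forall u.\bot$.

**Definition 1** *A* requirement *of $D$ is a pair $(u,\alpha)$ such that $u$ is not void for $D^*$, the atom $\alpha$ satisfies $D^*\sqsubseteq\forall u.\alpha$, and no strictly stronger atom does. The requirement is* open *for $C$ if $C^*\not\sqsubseteq\forall u.\alpha$. We write $Open(C,D,\mathcal T)$ for the set of open requirements, and set*
$$p_\sqsubseteq(C,D,\mathcal T)=|Open(C,D,\mathcal T)|.$$

By Lemma 1, a requirement either has $\alpha\in at(D^*,u)$, or has $\alpha=(\leq0\,R)$ with $uR$ a prefix of a role path of $D^*$. So requirements have polynomial length.

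**Remark 1** Di Noia et al. define $p_\sqsubseteq$ as the length of the hypothesis returned by their algorithm *findIrred*. If the normal form of $C\sqcap D$ contains no $\bot$, no $(\leq 0\,R)$, and no negated name, the atoms of that hypothesis are exactly the open requirements. Definition 1 fixes a convention for the remaining cases, where one is needed. For $C=\forall R.(\geq2\,P)$ and $D=\forall R.(\leq1\,P)$, the printed algorithm returns $\forall R.\bot$, of length zero, although $C\not\sqsubseteq D$. The two readings agree on all instances in our lower bounds.

A penalty for partial matches should be *antimonotonic*: making a conflicting counteroffer more specific should never lower it. The printed algorithm *penaltyPartial* does not always have this property, contrary to Theorem 6(iii) of Di Noia et al.

**Example 1** Let $D=(\leq2\,R)\sqcap\forall R.((\leq1\,P)\sqcap(\leq1\,Q))$ and $C_n=(\geq n\,R)\sqcap\forall R.((\geq2\,P)\sqcap(\geq2\,Q))$. For $C_1$, the algorithm counts the two inner conflicts. For $C_3\sqsubseteq C_1$, it counts the outer conflict and skips the recursive call, so it returns 1.

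We therefore use the following variant, which gives 2 and 3 in this example.

**Definition 2** *A requirement $(u,\alpha)$ of $D$ is* violated *by $C$ if $C^*\sqsubseteq\forall u.\bar\alpha$ and, for every prefix $wR$ of $u$, at least one of $C^*$ and $D^*$ is subsumed by $\forall w.(\geq1\,R)$. We write $Viol(C,D,\mathcal T)$ for the set of violated requirements, and $p'_\bot(C,D,\mathcal T)$ for its cardinality.*

**Proposition 1** *Let $C$ and $D$ be satisfiable in $\mathcal T$.*

*(i) $Open$ is empty iff $C\sqsubseteq_{\mathcal T}D$, and $Viol$ is empty iff $C\sqcap D$ is satisfiable in $\mathcal T$.*

*(ii) Both sets depend only on $C^*$ and $D^*$ up to equivalence. Making $C$ more specific can only shrink $Open$ and enlarge $Viol$.*

*(iii) Membership in either set is in $\mathrm P^{\mathrm{NP}}$. In $\mathcal{FL}_0$, membership in $Open$ is in P.*

*Proof.* Claim (ii) is immediate from the definitions. Claim (iii) follows from Lemma 1, since a number restriction is strongest iff the next stronger one is not entailed. In $\mathcal{FL}_0$, the pair $(u,A)$ is open iff $A\in at(D^*,u)\setminus at(C^*,u)$.

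For (i), we first note that $D^*$ is equivalent to the conjunction of $\forall u.\alpha$ over its requirements. An atom at a non-void path is implied by a requirement at that path. Anything at a void path is implied by the requirement $(w,(\leq0\,R))$, where $wR$ is the shortest void prefix. This proves the claim about $Open$.

If $(u,\alpha)$ is violated, an instance of $C^*\sqcap D^*$ would have a $u$-successor in both $\alpha$ and $\bar\alpha$. Conversely, let $v$ be a forced word with a clash in $C^*\sqcap D^*$. Let $w$ be its longest prefix that is void for neither concept. If $w=v$, the clash takes one atom from each concept. Otherwise, let $wR$ be the next prefix. One concept entails $\forall w.(\leq0\,R)$, and the at-least restriction forcing $wR$ comes from the other, since $w$ is not void. In both cases some atom $\beta$ has $D^*\sqsubseteq\forall w.\beta$ and $C^*\sqsubseteq\forall w.\bar\beta$. Strengthening $\beta$ to a requirement gives a violated one. □

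### 4.2 The Complexity of Exact Ranking

We identify a bit string $x$ with the role word $R_{x_1}\cdots R_{x_n}$. For a pattern $\pi\in\{0,1,\star\}^n$, where $\star$ matches either bit, let $\forall\pi.E$ be the conjunction of $\forall x.E$ over all $x$ matching $\pi$. A simple TBox expresses it by a name $X_0$: put $X_n\equiv E$, and define $X_{i-1}$ as the conjunction of $\forall R_b.X_i$ over the bits $b$ matching $\pi_i$. Let $D_n=\forall{\star}^n.A$.

**Theorem 1** *With a simple TBox as part of the input, computing $p_\sqsubseteq$ is #P-complete in $\mathcal{FL}_0$ and $\#{\cdot}\mathrm{coNP}$-complete in $\mathcal{ALN}$. Already in $\mathcal{FL}_0$, deciding which of two potential matches has the lower penalty is #P-hard under Turing reductions.*

*Proof.* The upper bounds follow from Proposition 1(iii).

Let $\varphi$ be a propositional CNF with $n$ variables and no tautological clause. Let $C_\varphi$ be the conjunction of $\forall\pi_c.A$ over its clauses $c$, where $\pi_c$ matches the assignments falsifying $c$. The requirement $(x,A)$ of $D_n$ is open iff $x$ satisfies $\varphi$. So the penalty is the number of models of $\varphi$.

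For $1\le z\le2^n$, the condition $x<z$ has a CNF with at most $n$ clauses and exactly $z$ models. Comparisons with the corresponding counteroffers determine the number of models of $\varphi$ by binary search.

For $\mathcal{ALN}$, let $\psi(x,y)$ be a CNF with clauses $c_1,\dots,c_m$, where $|x|=n\ge1$ and $|y|=l$. Using a third role $P$, let $C_\psi$ be the conjunction of:

- $\forall{\star}^{n+i}.((\geq1\,R_0)\sqcap(\geq1\,R_1))$, for $0\le i<l$;
- $\forall\pi.\forall P^{j-1}.(\geq1\,P)$, for each $j$ and each literal of $c_j$, where $\pi$ matches the assignments $xy$ making that literal true;
- $\forall{\star}^{n+l}.\forall P^m.\bot$.

An element without fillers satisfies $C_\psi\sqcap D_n$, so this is a potential match. In $C_\psi^*\sqcap\langle x\rangle\neg A$, clashes occur only at words $x'yP^m$. Such a word is forced iff $x'=x$ and $xy$ satisfies every clause. By Lemma 1, $(x,A)$ is open iff $\psi(x,y)$ is false for all $y$. By Cook's reduction, counting these $x$ is $\#{\cdot}\mathrm{coNP}$-hard. □

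By Toda's theorem, exact ranking lies outside the polynomial hierarchy unless the hierarchy collapses.

The proof also shows that $C_\varphi\sqsubseteq_{\mathcal T}D_n$ iff $\varphi$ is unsatisfiable, and that $C_\psi\sqsubseteq_{\mathcal T}D_n$ iff $\forall x\exists y\,\psi$. So one subsumption test answers an NP query in $\mathcal{FL}_0$, and a $\Sigma_2^p$ query in $\mathcal{ALN}$. We use this in Section 6.

### 4.3 What an Approximation Should Preserve

From now on, $\varepsilon=1/k$ for a positive integer $k$, and $\triangle$ denotes symmetric difference.

**Definition 3** *An integer-valued function $\mu$ on a family of finite sets is an* $\varepsilon$-substitute *for cardinality if, for all $S,S'$ in the family,*

- **(S1)** $|S|\le\mu(S)\le(1+\varepsilon)|S|$;
- **(S2)** $\mu(S')-\mu(S)\ge|S'|-|S|$ *whenever* $S\subseteq S'$.

*It is* smooth *if, in addition,*

- **(S3)** $\big|(\mu(S')-\mu(S))-(|S'|-|S|)\big|\le\lceil\varepsilon\,|S\triangle S'|\rceil$.

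*A (smooth) $\varepsilon$-substitute for $p_\sqsubseteq$ is a penalty $\mu(Open(C,D,\mathcal T))$ with such a $\mu$. Substitutes for $p'_\bot$ are defined likewise from $Viol$.*

By Proposition 1, a substitute for $p_\sqsubseteq$ is syntax independent, monotonic over subsumption, and zero exactly on full matches, hence also non-symmetric. A detail that closes no requirement leaves it unchanged, and so does a new abbreviation in the TBox. A detail that closes $j$ requirements lowers it by at least $j$. Similarly, a substitute for $p'_\bot$ is syntax independent and antimonotonic, and it rises with every new violation.

Smoothness also constrains counteroffers that are incomparable under subsumption. For instance, if two of them differ on at most $1/\varepsilon$ requirements, a smooth substitute never reverses their order, however many requirements both leave open.

Our constructions use nothing about Description Logics beyond the following.

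**Definition 4** *A* description system *over an oracle $\mathcal A$ assigns to each binary string $d$ a set $[d]$ of binary strings shorter than $d$, so that $x\in[d]$ is decidable in $\mathrm P^{\mathcal A}$.*

The empty string necessarily describes $\emptyset$. To treat $Open$ or $Viol$, fix a binary code for pairs $(u,\alpha)$. Let $d$ encode a triple $(C,D,\mathcal T)$, padded beyond the polynomial bound on the length of its requirements. All other strings, including triples with an unsatisfiable concept, describe $\emptyset$. We can take $\mathcal A=\mathrm{SAT}$ for $\mathcal{ALN}$, and $\mathcal A=\emptyset$ for $Open$ in $\mathcal{FL}_0$.

## 5. Smooth Substitutes

Approximate counting estimates $|S'|-|S|$ well when $S$ and $S'$ are close, because it can be applied to the two set differences. We could therefore estimate $|S|$ by walking from $\emptyset$ to $S$ and adding up the estimated changes. To remove the dependence on the walk, we charge a small toll for each step and take the cheapest walk.

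The difficulty is that the cheapest walk might be very long, or pass through very long descriptions. We prevent both by letting the toll rate rise with time, slightly faster than estimation errors can compensate.

### 5.1 Prices and Schedules

Let $\gamma=1/(2k+1)$. For $t\ge1$, put
$$r_t=\gamma\Big(1-\frac1t\Big),\qquad \xi_t=\frac{r_{t+1}-r_t}{4}=\frac1{4(2k+1)\,t(t+1)}.$$

Given descriptions $d,d'$, let $a=|[d']\setminus[d]|$ and $b=|[d]\setminus[d']|$. Let $\hat a,\hat b$ be their estimates by a fixed algorithm for (F1), with $m=1/\xi_t$. The *price* of moving from $d$ to $d'$ at time $t$ is
$$c_t(d,d')=(1+r_t)\,\hat a-(1-r_t)(1-\xi_t)\,\hat b.$$
The *toll* is the excess of the price over the true change in cardinality:
$$\tau_t(d,d')=c_t(d,d')-(a-b).$$
The algorithm computes only prices; tolls serve the analysis. Since $a\le\hat a\le(1+\xi_t)a$ and $(1-\xi_t)b\le(1-\xi_t)\hat b\le b$, we have
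$$r_t\,\big|[d]\triangle[d']\big|\ \le\ \tau_t(d,d')\ \le\ (r_t+2\xi_t)\,\big|[d]\triangle[d']\big|.\tag{1}$$
Note that $r_t\ge0$ and $r_t+2\xi_t<\gamma$.

**Definition 5** *A* schedule *for a described set $S$ is a sequence $d_0,\dots,d_L$ with $|d_t|\le t$ for all $t$, and $[d_L]=S$. Its price is $\sum_{t=1}^Lc_t(d_{t-1},d_t)$, and its toll is the corresponding sum of tolls. We let $F(S)$ be the infimum of the prices of all schedules for $S$.*

Every schedule starts at $\emptyset$, so its price is $|S|$ plus its toll. The value $F(S)$ depends only on the set $S$, and not on a description of it.

**Lemma 2** *$F(\emptyset)=0$, and for all described sets $S,S'$,*
$$\big|(F(S')-|S'|)-(F(S)-|S|)\big|\le\gamma\,|S\triangle S'|.$$

*Proof.* Tolls are nonnegative, and the schedule with no steps is a schedule for $\emptyset$. So $F(\emptyset)=0$.

Let $S'=[d']$, and take any schedule for $S$. Repeat its last description until time at least $|d'|$, and then move to $d'$. By (1), the repetitions have toll zero and the last move has toll at most $\gamma|S\triangle S'|$. Taking the infimum gives one inequality, and exchanging $S$ and $S'$ gives the other. □

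The next lemma reduces the infimum to a search over polynomially long objects.

**Lemma 3** *Let $S=[d]$ and $s=|d|\ge1$. Then $F(S)$ is attained by a schedule with at most $2s$ steps.*

*Proof.* Let $d_0,\dots,d_L$ be a schedule for $S$ with $L>2s$, and put $\delta_t=|[d_t]\triangle S|$. Both $[d_{s-1}]$ and $S$ consist of strings shorter than $s$, so $\delta_{s-1}<2^s$.

There is a time $t$ with $s\le t\le2s$ and $\delta_t\ge\delta_{t-1}/2$. Otherwise $s$ halvings would give $\delta_{2s-1}<1$, hence $\delta_{2s-1}=0$, and then $\delta_{2s}<0$.

By (1) and the triangle inequality, step $t$ has toll at least $r_t(\delta_{t-1}-\delta_t)$. The later steps together have toll at least $r_{t+1}\delta_t$. So the toll from step $t$ onwards is at least
$$r_t\delta_{t-1}+4\xi_t\delta_t\ \ge\ (r_t+2\xi_t)\,\delta_{t-1}\ \ge\ \tau_t(d_{t-1},d).$$
Since $|d|\le t$, the sequence $d_0,\dots,d_{t-1},d$ is a schedule for $S$. It has at most $2s$ steps and is no more expensive. There are finitely many schedules with at most $2s$ steps, so the infimum is attained. □

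### 5.2 Ranking within the Polynomial Hierarchy

**Algorithm** *smoothCount*$(d,k)$

1. If $d$ is empty, return 0.
2. Find by binary search the least price $F$ of a schedule for $[d]$ with at most $2|d|$ steps.
3. Return $\lfloor F/(1-\gamma)\rfloor$.

**Theorem 2** *For every description system over $\mathcal A$ and every $k$, there is a smooth $1/k$-substitute $\mu$ on the family of all described sets such that smoothCount$(d,k)=\mu([d])$ for all $d$. The algorithm is deterministic, and runs in time polynomial in $|d|$ and $k$ with a $\Sigma_3^{p,\mathcal A}$ oracle.*

*Proof.* By Lemma 3, the output is $\mu([d])$, where $\mu=\lfloor G\rfloor$ and $G=F/(1-\gamma)$. Let $a=|S'\setminus S|$ and $b=|S\setminus S'|$. Since $(1+\gamma)/(1-\gamma)=1+\varepsilon$, Lemma 2 gives
$$a-b-\varepsilon b\ \le\ G(S')-G(S)\ \le\ a-b+\varepsilon a.$$
Taking $S=\emptyset$ yields (S1). Rounding gives
$$-\lceil\varepsilon b\rceil\ \le\ \mu(S')-\mu(S)-(a-b)\ \le\ \lceil\varepsilon a\rceil.$$
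This implies (S3), and for $b=0$ it implies (S2).

For the running time, let $s=|d|$. The least price lies in $[0,2^{s+1}]$ and is an integer multiple of $\prod_{t\le2s}\xi_t^2$. So the binary search makes polynomially many queries. Each query asks whether there is a schedule of at most $2s$ steps that ends in the set $[d]$ and has at most a given price. A guessed schedule can be checked in polynomial time with a $\Sigma_2^{p,\mathcal A}$ oracle, by (F1). Hence the queries are in $\Sigma_3^{p,\mathcal A}$. □

Applying Theorem 2 to the description systems of Section 4.3 answers our question.

**Theorem 3** *In $\mathcal{ALN}$ with simple TBoxes, $p_\sqsubseteq$ and $p'_\bot$ have smooth $\varepsilon$-substitutes that are computable deterministically with a $\Sigma_4^p$ oracle, in time polynomial in $1/\varepsilon$ and the size of $(C,D,\mathcal T)$. For $p_\sqsubseteq$ in $\mathcal{FL}_0$, a $\Sigma_3^p$ oracle suffices.*

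Each counteroffer is scored on its own. The guarantees hold between any two counteroffers, including ones that enter the marketplace later and have much longer descriptions.

## 6. Substitutes from Subsumption Tests

Every substitute for $p_\sqsubseteq$ decides subsumption, since it vanishes exactly on full matches. We now show that subsumption tests are also sufficient. For this we give up (S3), and let the marketplace fix a size bound and a random string once and for all.

**Theorem 4** *For every description system over $\mathcal A$, there is an algorithm with an $\mathrm{NP}^{\mathcal A}$ oracle that takes integers $s,k\ge1$, a random string $\omega$, and a description $d$ with $|d|\le s$. The running time and the length of $\omega$ are polynomial in $s$ and $k$. With probability at least $1-2^{-s}$ over $\omega$, there is a $1/k$-substitute $\mu$ on $\{[d]:|d|\le s\}$ such that the output is $\mu([d])$ for all these $d$.*

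We again approach a set through a sequence of approximations. This time, two sets share their approximations until a random sample tells them apart. The sampled element that separates them carries a bonus, which outweighs all the estimation errors that the two sets do not share.

### 6.1 Samples and Hypotheses

Let $U$ be the set of strings shorter than $s$. A *hypothesis* is a list of $M$ descriptions of length at most $s$, where $M=O(s)$ is an odd number fixed below. It denotes the set of strings that belong to a majority of the listed sets. Let $\mathcal X$ be the family of all differences $H\setminus H'$ of two hypotheses. It has fewer than $2^{2M(s+1)}$ members, and it contains every $[d]$ with $|d|\le s$.

The string $\omega$ has three independent parts. Each will fail with probability at most $2^{-s}/3$.

**Samples.** The first part specifies a $\nu$-wise independent function $h:U\to\{0,1\}^s$. For $0\le i\le s$, let $U_i$ consist of those $x$ for which $h(x)$ begins with $i$ zeros. Let $U_{s+1}=\emptyset$ and $K=4\nu$.

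With $z=y/2+K$, the bound in (F4) is at most $8\cdot2^{-\nu}$. A union bound therefore shows that, for a suitable even $\nu=O(Ms)$ and except with probability $2^{-s}/3$,
$$|X\cap U_i|\le2^{1-i}|X|+K\quad\text{and}\quad|X|\le2^{i+1}\big(|X\cap U_i|+K\big)\tag{2}$$
for all $X\in\mathcal X$ and $0\le i\le s$. For $i=s+1$ both inequalities are trivial.

Order $U$ by the value of $h$, breaking ties lexicographically. Every $U_i$ is an initial segment of this order.

**Hypotheses.** The second part drives the learning algorithm of Bshouty et al. (1996) on the target $S=[d]$. It contains a separate block of bits for each stage. At each stage, let $V$ be the set of descriptions of length at most $s$ that agree with the examples recorded so far. Draw $M$ members of $V$ by (F3), with $l=M$, to form a hypothesis $H$. If $H$ denotes $S$, stop. Otherwise, record the first element of $H\triangle S$, together with whether it belongs to $S$.

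The sampler receives only $s$ and the recorded examples. So for fixed $\omega$, the run depends on $S$ and not on $d$.

Fix $h$ and $S$. Suppose that fewer than a quarter of the members of $V$ give some answer on a string $x$. By Hoeffding's inequality, this answer wins the vote with probability at most $e^{-M/8}$. If this happens for no $x$, the next example removes at least a quarter of $V$. Initially $|V|<2^{s+1}$, and $d$ is never removed. Hence the run stops within $3(s+1)$ stages, for all targets at once, except with probability
$$2^{s+1}\cdot3(s+1)\cdot\big(2^se^{-M/8}+M2^{-M}\big).$$
We choose $M=O(s)$ so that this is at most $2^{-s}/3$. A run that fails or exceeds the stage bound is aborted, with output 0.

**Lemma 4** *Suppose that the runs on $S$ and $S'$ succeed, and that $S\cap U_i=S'\cap U_i$. Then the first hypothesis that agrees with the target on $U_i$ is the same list in both runs.*

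*Proof.* The runs start with the same hypothesis. While the common hypothesis errs on $U_i$, its first error lies in $U_i$, because $U_i$ is an initial segment. So both runs record the same example and produce the same next hypothesis. □

**Estimates.** Put $\lambda=\varepsilon/(2s+7)$ and $B=40(s+1)K$. For $0\le a\le s$, define the additive set function
$$w_a(X)=|X|+\lambda\sum_{i=0}^a2^i\,|X\cap U_i|.$$
The third part of $\omega$ is one block of bits, reused in every call to (F2). We choose the error probability small enough for a union bound over all pairs of hypotheses and all $i$. Then, except with probability $2^{-s}/3$, all the numbers $|(H\setminus H')\cap U_i|$ are estimated with relative error at most $\lambda/(16B)$.

Since $U_0=U$, this gives estimates $\hat w_a(H\setminus H')$ with the same relative error. For fixed $\omega$, they depend only on $a$ and the two lists.

### 6.2 The Algorithm

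**Algorithm** *sampledCount*$(d,s,k,\omega)$

1. Let $S=[d]$. Find the least $a\ge0$ with $|S\cap U_{a+1}|\le2K$.
2. Run the learning algorithm on $S$. For $0\le i\le a$, let $Z_i$ be the first hypothesis that agrees with $S$ on $U_i$. Let $Z_{a+1}$ be the list of $M$ empty strings.
3. For $0\le i\le a$, let $g_i=\hat w_a(Z_i\setminus Z_{i+1})-\hat w_a(Z_{i+1}\setminus Z_i)$.
4. Return $\lfloor g_0+\dots+g_a\rfloor$.

*Proof of Theorem 4.* Since $K$ is polynomial, Step 1 needs only $\mathrm{NP}^{\mathcal A}$ queries. The same oracle tests agreement on $U_i$ and finds first errors by binary search. So the running time is as claimed.

Assume that none of the three parts of $\omega$ fails. The sum $\Phi(S)=\sum_i g_i$ depends only on $S$. Since $Z_0$ denotes $S$ and $Z_{a+1}$ denotes $\emptyset$,
$$\Phi(S)=w_a(S)+\sum_{i=0}^ae_i,\qquad\text{where }e_i=g_i-\big(w_a(Z_i)-w_a(Z_{i+1})\big).$$

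*The errors.* Let $X$ be $Z_i\setminus Z_{i+1}$ or $Z_{i+1}\setminus Z_i$. If $i<a$, both hypotheses agree with $S$ on $U_{i+1}$, so $X\cap U_{i+1}=\emptyset$. If $i=a$, then $|X\cap U_{i+1}|\le2K$ by Step 1. In both cases (2) gives $|X|\le12K\,2^i$, and no index above $i$ contributes to $w_a(X)$. Using (2) again,
$$w_a(X)\le(2s+3)|X|+2^{i+1}K\le B\,2^i.$$
Thus $|e_i|\le\lambda2^i/8$, and for every $j$,
$$\sum_{i\le\min(j,a)}|e_i|\le\lambda2^j/4.\tag{3}$$

*Condition (S2).* Let $S\subsetneq S'$, and use primes for the run on $S'$. Step 1 gives $a\le a'$. Let $j$ be the largest index $j\le a'$ such that $S'\setminus S$ meets $U_j$. Then
$$w_{a'}(S')-w_a(S)\ \ge\ w_{a'}(S'\setminus S)\ \ge\ |S'\setminus S|+\lambda2^j.$$

We claim that the errors with index above $j$ cancel. If $j=a'$, there are none. This covers the case $a<a'$, because then $|S\cap U_{a'}|\le2K<|S'\cap U_{a'}|$. If $j<a'$, we therefore have $a=a'$, and $S$ and $S'$ agree on $U_{j+1}$. By Lemma 4, the lists $Z_i$ and $Z'_i$ coincide for all $i>j$, so $e_i=e'_i$ for $j<i\le a$.

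Applying (3) to both runs, we obtain
$$\Phi(S')-\Phi(S)\ \ge\ |S'\setminus S|+\lambda2^j-2\cdot\lambda2^j/4\ \ge\ |S'\setminus S|.$$
The right-hand side is an integer, so the inequality survives rounding.

*Condition (S1).* Estimates of zero are exact, so $\Phi(\emptyset)=0$. The lower bound then follows from (S2).

For the upper bound, let $S\ne\emptyset$. If $a\ge1$, then $|S\cap U_a|>2K$, and (2) gives $2^{a+1}K<4|S|$. Hence $2^a\le|S|$ and
$$\sum_{i=0}^a2^i|S\cap U_i|\le2(s+1)|S|+2^{a+1}K\le(2s+6)|S|.$$
The bounds $2^a\le|S|$ and $(2s+6)|S|$ hold trivially when $a=0$. With (3), we conclude that $\Phi(S)\le(1+\lambda(2s+7))|S|=(1+\varepsilon)|S|$. □

For $\mathcal{ALN}$, the oracle $\mathrm{NP}^{\mathcal A}$ is $\Sigma_2^p$, and for $\mathcal{FL}_0$ it is NP. In each case, Section 4.2 shows how a subsumption test answers its queries. This proves the following.

**Theorem 5** *In $\mathcal{ALN}$ with simple TBoxes, fix a size bound $s$ and draw one random string of length polynomial in $s$ and $1/\varepsilon$. With probability at least $1-2^{-s}$, the string determines $\varepsilon$-substitutes for $p_\sqsubseteq$ and $p'_\bot$ on all triples of size at most $s$. Each value is computable in time polynomial in $s$ and $1/\varepsilon$, with an oracle for subsumption w.r.t. simple TBoxes. For $p_\sqsubseteq$ in $\mathcal{FL}_0$, subsumption tests in $\mathcal{FL}_0$ suffice.*

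## 7. Why Weights Do Not Suffice

There is a simpler way to satisfy the inequalities (S1)–(S3): give each requirement a rational weight in $[1,1+\varepsilon]$, and add up the weights of the open ones. One might hope that well-chosen weights make the sum easier to compute. No choice does, even in a much wider range.

**Theorem 6** *Let $\kappa\ge1$ be a constant, and let $w$ be any function from pairs $(u,\alpha)$ to rationals in $[1,\kappa]$. Let $q(C,D,\mathcal T)$ be the total weight of $Open(C,D,\mathcal T)$. Then the models of a 3-CNF can be counted exactly in randomized polynomial time, with two evaluations of $q$ on $\mathcal{FL}_0$ inputs. Hence $q$ is not computable within the polynomial hierarchy unless the hierarchy collapses.*

*Proof.* Let $\varphi$ be a 3-CNF with $n$ variables and $N$ models. Put $m=2n+4+\lceil\log_2\kappa\rceil$. Choose a uniformly random affine map $f:\{0,1\}^m\to\{0,1\}^n$ over the field with two elements.

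Whether $f(x)$ falsifies a given clause depends on three parities of $x$. A layered automaton with eight states per layer tracks these parities. Introduce a name for each state. Define a state before the last layer as $\forall R_0.Y_0\sqcap\forall R_1.Y_1$, where $Y_0,Y_1$ name its successors. Define a state in the last layer as $A$ if the clause is falsified, and as $\top$ otherwise. Let $C$ be the conjunction of the initial states over all clauses. Then the requirement $(x,A)$ of $D_m$ is open iff $f(x)$ satisfies $\varphi$.

Let $W=q(\top,D_m,\mathcal T)$ and $Y=q(C,D_m,\mathcal T)$. The number $W$ does not depend on $f$, and $W\ge2^m$. The values $f(x)$ are uniform and pairwise independent. So $Y$ has mean $WN/2^n$ and variance at most $\sum_xw(x,A)^2\le\kappa W$. By Chebyshev's inequality,
$$\Pr\big[\,|2^nY/W-N|\ge1/2\,\big]\le\kappa\,2^{2n+2}/W\le1/4.$$
Rounding $2^nY/W$ therefore gives $N$ with probability at least $3/4$.

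If $q$ were computable in polynomial time with a $\Sigma_j^p$ oracle, Toda's theorem would give $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}^{\Sigma_j^p}\subseteq\Sigma_{j+2}^p$. □

In our substitutes, the credit for a feature may depend slightly on what else is offered. Theorem 6 shows that this dependence cannot be removed without returning to the hardness of exact counting.

## 8. Conclusion

With a simple TBox in the input, the abduction penalty is as hard as exact counting, but the properties that justify it can be had at a lower cost. They can be kept exactly, along with an arbitrarily good approximation of the penalty and of its differences, within the polynomial hierarchy. Given a size bound and shared randomness, polynomially many subsumption tests suffice if smoothness is not required. Theorems 2 and 4 apply equally to any other score that counts an efficiently recognizable set, such as the models of a formula.

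These are worst-case complexity results, and we have not implemented the algorithms. When the TBox unfolds to a manageable size, direct counting remains preferable. We leave open whether smoothness can be achieved with subsumption tests alone, and whether the size bound in Theorem 5 can be removed.

## References

Baader, F., Fernández Gil, O., & Marantidis, P. (2017). Approximation in description logics: How weighted tree automata can help to define the required concept comparison measures in $\mathcal{FL}_0$. In *Proc. LATA*.

Bellare, M., Goldreich, O., & Petrank, E. (2000). Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation, 163*.

Bellare, M., & Rompel, J. (1994). Randomness-efficient oblivious sampling. In *Proc. FOCS*.

Bshouty, N., Cleve, R., Gavaldà, R., Kannan, S., & Tamon, C. (1996). Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences, 52*.

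Di Noia, T., Di Sciascio, E., & Donini, F. M. (2007). Semantic matchmaking as non-monotonic reasoning: A description logic approach. *Journal of Artificial Intelligence Research, 29*. arXiv:1110.2742.

Flajolet, P., & Martin, G. N. (1985). Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences, 31*.

Goldberg, T., & Zwick, U. (1995). Optimal deterministic approximate parallel prefix sums and their applications. In *Proc. ISTCS*.

Goodrich, M., Matias, Y., & Vishkin, U. (1994). Optimal parallel approximation for prefix sums and integer sorting. In *Proc. SODA*.

Hemaspaandra, L., & Vollmer, H. (1995). The satanic notations: Counting classes beyond #P and other definitional adventures. *SIGACT News, 26*.

Hirsch, E. A., & Volkovich, I. (2026). The ultimate Karp–Lipton collapse. arXiv:2611.16096.

Jerrum, M., Valiant, L., & Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science, 43*.

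Korten, O., Li, J., Oliveira, I. C., & Ren, H. (2026). Approximate counting and the provability of combinatorial principles. arXiv:2611.33356.

Küsters, R. (1998). Characterizing the semantics of terminological cycles in $\mathcal{ALN}$ using finite automata. In *Proc. KR*.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society, 40*.

Meel, K. S., Chakraborty, S., & Akshay, S. (2023). Auditable algorithms for approximate model counting. arXiv:2312.12362.

Nebel, B. (1990). Terminological reasoning is inherently intractable. *Artificial Intelligence, 43*.

Rozhoň, V. ⓡ Haeupler, B. ⓡ Martinsson, A. ⓡ Grunau, C. ⓡ Zuzic, G. (2022). Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. arXiv:2210.16351.

Stockmeyer, L. (1985). On approximation algorithms for #P. *SIAM Journal on Computing, 14*.

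Toda, S. (1991). PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing, 20*.
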